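\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\up}{\hat u_{\rm pool}}
\newcommand{\ip}{\xrightarrow{i.p.}}

\begin{document}
\title{\bf The exact number of rounds for distributed PCA below the local phase transition in the Gaussian spiked model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fixed number of machines, connected by a fixed network, hold Gaussian samples with covariance $I_p+\theta uu^\top$. The sample sizes are proportional to $p$, and $u$ is uniformly distributed on the sphere. The spike is below the Baik--Ben Arous--P\'ech\'e threshold on every machine, but above it for the pooled sample. We find the number of communication rounds needed to estimate $u$, with its exact leading constant. With $p^{1+\nu}$ bits, $0<\nu<1$, it is $(1-\nu)\log p/\log\kappa$, where $\kappa$ solves an explicit equation in the local signal-to-noise ratios and the network distances. With any fixed fraction fewer rounds, every protocol returns a vector asymptotically orthogonal to $u$, whatever its messages and local computations. With any fixed fraction more, an explicit protocol that knows $\theta$ recovers the pooled sample eigenvector. We also find the number of passes needed for PCA on a stream read in a fixed order with $p^{1+\nu}$ bits of memory. To leading order it is $(1-\nu)\log p/\gamma$, where $\gamma>0$ solves $\gamma=\rho(1-e^{-\gamma})$ and $\rho>1$ is the pooled signal-to-noise ratio.
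\end{abstract}

\section{Introduction}

When observations are stored at several sites, principal component analysis (PCA) has to be carried out by exchanging messages. Each site can send its whole covariance matrix, which takes very few rounds but about $p^2$ numbers in dimension $p$. Or the sites can run a power iteration, which uses short messages but many rounds. The aim of distributed PCA is to obtain the accuracy of the pooled sample with both short messages and few rounds.

This aim is within reach when each machine can see the signal by itself. Fan et al.\ (2019) average the projections onto the local leading eigenspaces. Garber et al.\ (2017) and Chen et al.\ (2022) use a local covariance matrix to precondition a shift-and-invert iteration. Li et al.\ (2025) treat the regime in which $p$ is proportional to the local sample sizes $n_1,\dots,n_m$, with emphasis on a small number $m$ of machines. They remove the bias of each local eigenvector before aggregation.

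The analysis of Li et al.\ (2025) requires the spike to exceed the phase transition of Baik et al.\ (2005) on every machine. Below it, the local eigenvector is asymptotically orthogonal to the truth, and the factor by which they divide tends to zero. Yet pooling has the most to offer in this case, since the combined sample can reveal a component that no machine sees alone. How much communication does it take to find such a component?

The lower bounds that we know of do not answer this question. Braverman et al.\ (2016), Barnes et al.\ (2020) and Dudeja and Hsu (2024) limit what can be learned from a given number of bits, however many rounds are used. Boutsidis et al.\ (2016) prove worst-case bounds for PCA that are linear in $p$. In our problem $O(p\log^2p)$ bits suffice when rounds are free, so the rounds must enter the argument. Simchowitz et al.\ (2018) show that order $\log p$ matrix--vector products are needed in a spiked Wigner model. Celentano et al.\ (2020) find the best error of first-order methods after a fixed number of steps. Both results restrict the algorithm, whereas a machine may send any function of its data.

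In this paper we answer the question for Gaussian data with one spike $1+\theta$, an identity bulk and a uniformly distributed eigenvector $u$, on any fixed strongly connected network. Let $\rho_\ell=\lim\theta^2n_\ell/p$, and suppose that $\max_\ell\rho_\ell<1<\sum_\ell\rho_\ell$. Let $d_{j\ell}$ be the network distance from machine $j$ to machine $\ell$. Define $\kappa>1$ by
\begin{equation}\label{kappa}
\text{spectral radius of }\big(\rho_\ell\,\kappa^{-d_{j\ell}}\big)_{\ell,j=1}^m=1 .
\end{equation}
We prove that the output $\hat u$ of any protocol with $T$ rounds and $B\ge p$ bits satisfies
\[
(\hat u^\top u)^2=O_p\big(\kappa^TB/p^2\big).
\]
For $B=p^{1+\nu}$ with $0<\nu<1$ and known $\theta$, we give a protocol that matches pooled PCA after $(1+\varepsilon)\log(p^2/B)/\log\kappa$ rounds, for any fixed $\varepsilon>0$. Thus, to leading order, one more round is worth a factor $\kappa$ in bits. The two phase transitions are the two ends of \eqref{kappa}: $\kappa=1$ at the pooled threshold and $\kappa=\infty$ at the local one. The same results, applied to directed cycles, determine the number of passes for streaming PCA in this model.

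The main step is a sharp recursion for Fisher information. Up to error terms, the information that machine $\ell$ adds is at most $\rho_\ell/(1-\rho_\ell)$ times the information that can have reached it from the other machines. Several ingredients are borrowed. The additivity of Fisher information over machines is as in Barnes et al.\ (2020). The Gaussian envelope for a Bingham distribution appears in Kent et al.\ (2018), and the associated log-determinant in Onatski et al.\ (2013). Controlling a Hessian by a small Gaussian perturbation is an idea from stochastic localization (Eldan, 2020). The protocol is a linear relative of expectation propagation (Minka, 2001) and of non-backtracking spectral methods (Krzakala et al., 2013).

Section 2 describes the model, and Section 3 the algorithm. Section 4 states the theorems, and Section 5 evaluates them for some networks. The proofs are in the Supplementary Material at the end.

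\section{Preliminaries on the spiked model}

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Limits are taken as $p\to\infty$. Machine $\ell\in[m]$ holds $X_\ell\in\R^{p\times n_\ell}$, and we put $W_\ell=X_\ell X_\ell^\top/p$ and $N=\sum_\ell n_\ell$. The pooled sample covariance matrix is $S=N^{-1}\sum_\ell X_\ell X_\ell^\top$, with leading unit eigenvector $\up$.

\subsection{Spiked model}
The observations have covariance $I_p+\theta uu^\top$ with $|u|=1$, and $p/n_\ell\to c_\ell$. Put
\[
\rho_\ell=\frac{\theta^2}{c_\ell},\qquad \rho=\sum_{\ell=1}^m\rho_\ell,\qquad \alpha_\ell=\frac{\rho_\ell}{1-\rho_\ell}.
\]
We use two standard facts (Baik and Silverstein, 2006; Paul, 2007; Benaych-Georges and Nadakuditi, 2011). If $\rho_\ell<1$, then $\|W_\ell\|\ip(1+c_\ell^{-1/2})^2$, as for pure noise. If $\rho>1$, then the two largest eigenvalues of $S$ have distinct limits, and
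\begin{equation}\label{pooled}
(\up^\top u)^2\ip\frac{\rho-1}{\rho+\theta}.
\end{equation}

\subsection{Protocols}
The network is a directed graph. Its nodes are the $m$ machines and possibly some relays without data, such as a central server. The distance $d_{vv'}$ is the length of a shortest directed path from $v$ to $v'$, with $d_{vv}=0$.

In each round, every node sends a bit string along each outgoing edge. The string is an arbitrary measurable function of the node's data, the strings it received in earlier rounds, and a shared random seed. The seed is independent of $u$ and the data. After $T$ rounds, a designated node outputs a unit vector $\hat u$, using everything available to it. The protocol uses $B$ bits if the total length of all strings never exceeds $B$. It may depend on $\theta$, the sample sizes and the graph.

\subsection{The growth factor}
As $\kappa$ increases from $1$ to $\infty$, the spectral radius in \eqref{kappa} decreases continuously and strictly from $\rho$ to $\max_\ell\rho_\ell$. So \eqref{kappa} has a unique solution when $\max_\ell\rho_\ell<1<\rho$. Moving the diagonal term to the left shows that the positive Perron vector $h$ satisfies
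\begin{equation}\label{perron}
h_\ell=\alpha_\ell\sum_{j\ne\ell}\kappa^{-d_{j\ell}}h_j,\qquad \ell\in[m].
\end{equation}
In other words, $F_{\ell,r}=h_\ell\kappa^r$ solves $F_{\ell,r}=\alpha_\ell\sum_{j\ne\ell}F_{j,r-d_{j\ell}}$. This recursion governs both the algorithm and the lower bound.

\section{Algorithm.}

The algorithm has three stages. It takes a budget $B=p^{1+\nu+o(1)}$ with $B\ge p\log^3p$, and a small constant $\eta>0$. Set
\[
K=\Big\lfloor\frac{B}{p\log^3p}\Big\rfloor,\qquad R=\Big\lceil\frac{(1-\nu+\eta)\log p}{\log\kappa}\Big\rceil .
\]
All transmitted numbers are rounded to $O(\log p)$ bits.

\subsection{Initialization.}
Let $\beta=\theta/(1+\theta)$, $a_\ell=1+\theta/c_\ell$ and $\delta=\min_\ell(1-\sqrt{\rho_\ell})^2/(2+2\theta)$. Machine $\ell$ computes
\begin{equation}\label{CD}
C_\ell=\big[\max(a_\ell-\beta W_\ell,\ \delta)\big]^{-1},\qquad D_\ell=C_\ell-I,
\end{equation}
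where the maximum is applied to eigenvalues. Since
$a_\ell-\beta(1+c_\ell^{-1/2})^2=(1-\sqrt{\rho_\ell})^2/(1+\theta)\ge2\delta$,
the truncation is inactive with probability tending to one. Thus $D_\ell$ is a centered local resolvent. The seed supplies a $p\times K$ standard Gaussian matrix $Z$.

\subsection{Amplification of the signal.}
In round $r=1,\dots,R$, machine $\ell$ computes
\begin{equation}\label{iter}
Y_\ell(r)=D_\ell\Big(Z+\sum_{j\ne\ell}Y_j(r-d_{j\ell})\Big),\qquad Y_j(s)=0\ \text{ for }s\le0,
\end{equation}
and sends it to the other machines along shortest paths. Each machine uses the latest matrices that have reached it, and leaves out its own.

\subsection{Signal recovery.}
Machine 1 forms $Y=[Y_1(1),\dots,Y_1(R)]$. Let $\mathcal V$ be the span of its $2mR^2$ leading left singular vectors, or its column space if the rank is smaller. Machine 1 draws a uniform unit vector $\tilde u\in\mathcal V$. The network then performs $\lceil\eta\log p\rceil$ steps of the power method for $S$, starting from $\tilde u$. The normalized result is $\hat u$. We call the whole procedure \textbf{Algorithm 1}.

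\section{Asymptotic properties.}

\subsection{A bound for all protocols.}

\begin{assumption}\label{a1}
The numbers $\theta,c_1,\dots,c_m>0$ are fixed, and $n_\ell=p/c_\ell+O(1)$. The vector $u$ is uniform on the unit sphere. Given $u$, the $N$ observations are independent $\mathcal N(0,I_p+\theta uu^\top)$.
\end{assumption}

\begin{assumption}\label{a2}
The network is a fixed, finite, strongly connected directed graph.
\end{assumption}

\begin{assumption}\label{a3}
$\max_\ell\rho_\ell<1<\rho$.
\end{assumption}

\begin{remark}
The machines can apply a common random rotation taken from the seed. Hence the uniform prior is equivalent to the worst case over $u$. It does not describe the sparse eigenvectors that Li et al.\ (2025) also consider.
\end{remark}

\begin{theorem}\label{t1}
Suppose that Assumptions \ref{a1}--\ref{a3} hold. For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, for all large $p$, all $T$ and $B$, and every protocol with $T$ rounds and $B$ bits,
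\[
\PP\Big((\hat u^\top u)^2>C_\varepsilon\,\kappa^T\,\frac{B+p}{p^2}\Big)\le\varepsilon .
\]
\end{theorem}

The constant does not depend on $T$. A nonvanishing overlap therefore needs at least $\log(p^2/(B+p))/\log\kappa-O(1)$ rounds. In particular, no bias correction or aggregation rule can succeed with a bounded number of rounds and $o(p^2)$ bits.

\subsection{The number of rounds.}

\begin{assumption}\label{a4}
$B\ge p\log^3p$, and $\log B/\log p\to1+\nu$ for some $\nu\in[0,1)$.
\end{assumption}

\begin{theorem}\label{t2}
Suppose that Assumptions \ref{a1}--\ref{a4} hold. Fix $\varepsilon\in(0,1)$ and put
\[
T_*=\frac{(1-\nu)\log p}{\log\kappa}.
\]
\begin{enumerate}
\item[(i)] Every sequence of protocols with $B$ bits and at most $(1-\varepsilon)T_*$ rounds has $\hat u^\top u\ip0$ and $\hat u^\top\up\ip0$.
\item[(ii)] For small enough $\eta$ and large $p$, Algorithm 1 uses at most $B$ bits and $(1+\varepsilon)T_*$ rounds, and $|\hat u^\top\up|\ip1$.
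\end{enumerate}
\end{theorem}

At $T_*$, the best squared overlap with $u$ jumps from zero to the value in \eqref{pooled}. By Lemma \ref{post} below, no estimator can exceed that value, even with all the data in one place.

\subsection{The number of passes over a stream.}

A streaming algorithm reads the $N$ observations one at a time, in the same order in every pass. Its state has $B$ bits. Each update is an arbitrary function of the state, the current observation, the time and a read-only random seed. The output is a function of the final state and the seed. The algorithm may depend on $\theta$.

\begin{theorem}\label{t3}
Let $u$ and the observations be as in Assumption \ref{a1}, with $N=\rho p/\theta^2+O(1)$ and $\rho>1$. Let the memory $B$ satisfy Assumption \ref{a4}. Let $\gamma$ be the positive root of
\[
\gamma=\rho\,(1-e^{-\gamma}),
\]
and fix $\varepsilon\in(0,1)$.
\begin{enumerate}
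\item[(i)] Every streaming algorithm with at most $(1-\varepsilon)(1-\nu)\gamma^{-1}\log p$ passes has $\hat u^\top u\ip0$.
\item[(ii)] Some streaming algorithm with at most $(1+\varepsilon)(1-\nu)\gamma^{-1}\log p$ passes has $|\hat u^\top\up|\ip1$.
\end{enumerate}
\end{theorem}

\begin{remark}
The upper bounds match the lower bounds to leading order only; we do not determine the width of the transition. We also do not treat non-Gaussian data, a general bulk spectrum or a growing network.
\end{remark}

\section{Examples.}

\paragraph{Complete network.}
If $d_{j\ell}=1$ for $j\ne\ell$, then \eqref{perron} becomes
\[
\sum_{\ell=1}^m\frac{\rho_\ell}{\kappa-(\kappa-1)\rho_\ell}=1 .
\]
Equal sample sizes give $\kappa=\rho(m-1)/(m-\rho)$. Each summand is convex in $\rho_\ell$ and decreasing in $\kappa$. So, for given $m$ and $N$, the equal split is the slowest. If the machines communicate through a server, all distances double, and the same factor is gained per upload--download cycle.

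\paragraph{Comparison with matrix--vector methods.}
Consider a method, such as block power iteration, that uses the data only through products of $S$ with $p^{\nu+o(1)}$ vectors at a time, and tolerates polynomially small errors. It can be run on the complete network, with one round per product, for every $m$. Letting $m$ be large in Theorem \ref{t2}(i) shows that it needs at least $(1-\nu-o(1))\log p/\log\rho$ products. Algorithm 1 is strictly faster on a complete network. For three equal machines with $\rho=2.4$, it gains a factor $8$ per round in place of at most $2.4$. On a stream with $\rho=2$, the optimal gain per pass is $e^\gamma\approx4.9$ in place of at most $2$.

\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

Below, $C$ without a subscript denotes a constant that may change from line to line. In Sections S1 and S2 it depends only on $\theta$, the $c_\ell$ and the graph.

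\section{An auxiliary model}

We first replace the model by one in which the local posteriors are exactly Gaussian. Let $\mathsf m_\ell$ be the Marchenko--Pastur limit of the spectrum of $W_\ell$. Its transform $g=\int(z-x)^{-1}d\mathsf m_\ell(x)$ satisfies $z=1/g+1/(c_\ell(1-g))$. It maps the half-line to the right of the support onto $(0,\sqrt{c_\ell}/(1+\sqrt{c_\ell}))$. For $0<\theta<\sqrt{c_\ell}$ this interval contains $g=\beta$, which corresponds to $z=a_\ell/\beta$. This gives the first identity in
\begin{equation}\label{MP}
\int\frac{d\mathsf m_\ell}{a_\ell-\beta x}=1,\quad
\int\frac{d\mathsf m_\ell}{(a_\ell-\beta x)^2}=1+\alpha_\ell,\quad
\int\log(a_\ell-\beta x)\,d\mathsf m_\ell=\frac{\theta-\log(1+\theta)}{c_\ell}.
\end{equation}
The second follows by differentiating the first in $\theta$. In the third, both sides vanish at $\theta=0$, and their derivatives agree by the first.

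By Bai and Silverstein (2004), a linear spectral statistic of a white Wishart matrix differs from $p$ times its Marchenko--Pastur integral by $O_p(1)$, for a function analytic near the support. So, when $X_\ell$ has independent standard Gaussian entries,
\begin{equation}\label{LSS}
\tr D_\ell,\qquad \tr(D_\ell^2-\alpha_\ell I),\qquad \log\det C_\ell+n_\ell\{\theta-\log(1+\theta)\}\qquad\text{are }O_p(1).
\end{equation}

\begin{lemma}\label{transport}
Let $X_\ell$ be standard Gaussian, and let $M$ be $D_\ell$ or $D_\ell^2-\alpha_\ell I$. For any random variable $V$ with mutual information $I(X_\ell;V)$,
\[
\E\big\|\E[M\mid V]\big\|_F^2\le C\{1+I(X_\ell;V)/p\}.
\]
\end{lemma}

\begin{proof}
The matrix $M$ is a diagonal block of an even Lipschitz function of
$p^{-1/2}\left(\begin{smallmatrix}0&X_\ell\\X_\ell^\top&0\end{smallmatrix}\right)$.
Hence $X_\ell\mapsto M$ is $Cp^{-1/2}$-Lipschitz in Frobenius norm. In particular $\tr M$ has bounded variance, so \eqref{LSS} gives $\E\tr M=O(1)$. By rotation invariance $\E M$ is a multiple of $I$, and so $\|\E M\|_F\le C$.

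If $\|A\|_F=1$, then $\tr(A(M-\E M))$ is sub-Gaussian with variance proxy $C/p$. By the variational formula for relative entropy, its squared mean under any other law of $X_\ell$ is at most $C/p$ times the relative entropy of that law. Apply this to the law given $V$, maximize over $A$, and average over $V$.
\end{proof}

Put $t_0=1/(2\max_\ell a_\ell)$, so that $2t_0I\preceq C_\ell\preceq\delta^{-1}I$. The \emph{reference law} of machine $\ell$ is the law of $(X_\ell,w_\ell)$, where $X_\ell$ is standard Gaussian and
\[
w_\ell(t)=(C_\ell-t_0I)^{1/2}\xi+\mathcal B(t_0-t),\qquad 0\le t\le t_0 .
\]
Here $\xi\sim\mathcal N(0,I_p)$, $\mathcal B$ is a Brownian motion in $\R^p$, and $X_\ell,\xi,\mathcal B$ are independent. Given $X_\ell$, we have $w_\ell(t)\sim\mathcal N(0,C_\ell-tI)$. The vector $w_\ell(0)$ is $w_\ell(t)$ plus independent $\mathcal N(0,tI)$ noise, and its direction is marginally uniform.

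Define $\QQ$ as follows. Draw $u$ uniformly. Given $u$, draw the pairs $(X_\ell,w_\ell)$ independently from their reference laws conditioned on $w_\ell(0)/|w_\ell(0)|=u$. Under $\QQ$, each pair by itself has its reference law. By the formula for the direction of a Gaussian vector, the density of $X_\ell$ given $u$, relative to the standard Gaussian law, is
\begin{equation}\label{ACG}
(\det C_\ell)^{-1/2}\,(u^\top C_\ell^{-1}u)^{-p/2}.
\end{equation}

\begin{lemma}\label{compare}
The likelihood ratio $d\PP/d\QQ$ of $(u,X_1,\dots,X_m)$ is $O_p(1)$ under $\PP$.
\end{lemma}

\begin{proof}
Under $\PP$, the density corresponding to \eqref{ACG} is $(1+\theta)^{-n_\ell/2}\exp(p\beta u^\top W_\ell u/2)$. Put $q=u^\top C_\ell^{-1}u$. When the truncation is inactive, $\beta u^\top W_\ell u=a_\ell-q$. Twice the logarithm of the ratio of the two densities is then
\[
p\theta/c_\ell-n_\ell\log(1+\theta)+\log\det C_\ell-p\,(q-1-\log q).
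\]
The last term is nonpositive. The sum of the others is $O_p(1)$ for pure noise, by \eqref{LSS}. The spike changes $W_\ell$ by a matrix of rank at most two, so by interlacing it changes $\log\det C_\ell$ by at most $C$. Multiply the ratios over the $m$ machines.
\end{proof}

\section{Proof of Theorem \ref{t1}}

All expectations in this section are under $\QQ$. Put $\bar B=1+B/p$. We may assume $\kappa^T\le p$, since otherwise the theorem is trivial. By Lemma \ref{compare} and Markov's inequality, it suffices to prove $\E(\hat u^\top u)^2\le C\kappa^T\bar B/p$.

Add an independent Haar orthogonal matrix $O$ to the seed. In round $T+1$, let the output node send the $p$ signs of $O\hat u$, and put $\bar u=O^\top\operatorname{sign}(O\hat u)/\sqrt p$. Given $(\hat u,u)$, the law of $\bar u$ is invariant under orthogonal maps fixing $\hat u$, and $(\bar u^\top\hat u)^2$ has mean at least $2/\pi$. Hence $\E(\bar u^\top u)^2\ge(2/\pi)\E(\hat u^\top u)^2$. Now fix the seed. It remains to show
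\begin{equation}\label{goal}
\E(\bar u^\top u)^2\le C\kappa^T\bar B/p
\end{equation}
for a deterministic protocol with $T+1$ rounds and $B+p$ bits, where $\bar u$ is a function of the transmitted strings. The number of possible transcripts is at most $e^{Cp\bar B}$. We ignore those of probability zero.

\subsection{Partial transcripts}

A \emph{cut} assigns an integer $s_v\le T+1$ to each node, with $s_{v'}\ge s_v-1$ whenever $v'\to v$ is an edge. Its transcript $\Pi$ consists of all strings sent by each node $v$ in rounds up to $s_v$.

Let $A_{j,s}$ be the random set of inputs with which machine $j$, receiving the strings that it actually received, would have sent the same strings in rounds $1,\dots,s$. For $s\le0$ it is the whole input space. The sets $A_j=A_{j,s_j}$ are determined by $\Pi$. Induction over the rounds shows that each event $\{\Pi=\pi\}$ equals $\bigcap_j\{X_j\in A_j\}$.

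For a fixed value of $\Pi$, write $f_j(u)=\QQ(X_j\in A_j\mid u)$. The product form has two consequences.
\begin{enumerate}
\item[(R1)] Given $(u,\Pi)$, the pairs $(X_j,w_j)$ are independent. The $j$th has its reference law conditioned on the direction $u$ and on $X_j\in A_j$.
\item[(R2)] Restricted to $\{\Pi=\pi\}$, the law of $(X_\ell,w_\ell)$ is the reference law multiplied by $\mathbf 1\{X_\ell\in A_\ell\}\Psi_\ell(w_\ell(0))$, where $\Psi_\ell(w)=\prod_{j\ne\ell}f_j(w/|w|)$.
\end{enumerate}

The relative entropy of $\mathcal N(0,C_\ell-tI)$ with respect to $\mathcal N(0,I)$ is at most $Cp$. So $I(X_\ell;w_\ell(t),\Pi)\le Cp\bar B$. The same bound holds for $I(X_\ell;u,\Pi)$, since $u$ is a function of $w_\ell(0)$. Let $M$ be as in Lemma \ref{transport}, and let $\bar M$ be its conditional mean given $(w_\ell(t),\Pi)$ or given $(u,\Pi)$. Then, for every $j$,
\begin{equation}\label{Mbar}
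\E\big[|w_j(t)|^2\|\bar M\|_F^2\big]\le Cp\bar B .
\end{equation}
Indeed, $\E\|\bar M\|_F^2\le C\bar B$ by that lemma, $\|\bar M\|_F^2\le Cp$ always, and $|w_j(t)|^2$ has an exponentially small tail beyond $Cp$.

\subsection{Fisher information for rotations}

Let $\mu_{j,t}(w)$ be the integral, over $X_j\in A_{j,s}$ under the standard Gaussian law, of the $\mathcal N(0,C_j-tI)$ density at $w$. Let $L_{ik}=w_i\partial_k-w_k\partial_i$ be the generators of rotations of $\R^p$. Define the antisymmetric matrix
\[
H_{j,t}(w)=\big(L_{ik}\log\mu_{j,t}\big)_{i,k}=w(\nabla\log\mu_{j,t})^\top-(\nabla\log\mu_{j,t})w^\top .
\]
It has rank at most two, so $\|H_{j,t}\|^2=\|H_{j,t}\|_F^2/2$. Unless an argument is shown, it is evaluated at $w_j(t)$. Put
\[
F_{j,s}(t)=\frac1{2p}\,\E\|H_{j,t}\|_F^2 .
\]
This quantity does not depend on a choice of cut, and it vanishes for $s\le0$. When a cut is fixed we take $s=s_j$ and write $F_j$. Let $g_j=\nabla_S\log f_j(u)$, where $\nabla_S$ is the gradient on the sphere.

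The covariances $C_j-tI$ are bounded above and below. So each derivative of $\mu_{j,t}$ is at most $\mu_{j,t}$ times a polynomial in $|w|$. By \eqref{ACG}, $f_j$ is smooth and $|g_j|\le Cp$. These bounds justify the differentiations and integrations by parts below.

\begin{lemma}\label{basic}
For any cut, the following hold.
\begin{enumerate}
\item[(a)] $F_j'(t)=\E\|\nabla H_{j,t}\|_F^2/(2p)$, where $\|\nabla H\|_F^2=\sum_k\|\partial_kH\|_F^2$. In particular $F_j$ is nondecreasing.
\item[(b)] $g_j=\E[H_{j,t}^\top u\mid u,\Pi]$ for every $t$. In particular $\E|g_j|^2\le pF_j(0)$.
\item[(c)] If $j\ne j'$, then $\E g_j^\top g_{j'}=0$. Also $\E g_j^\top D_\ell^2g_{j'}=0$ for $\ell\notin\{j,j'\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By (R2), $\QQ(\Pi=\pi,\,w_j(t)\in dw)=\mu_{j,t}(w)\,(e^{t\Delta/2}\Psi_j)(w)\,dw$. Both $\mu=\mu_{j,t}$ and $L_{ik}\mu=\mu H_{ik}$ are annihilated by $\partial_t+\Delta/2$. A direct computation then gives
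\[
(\partial_t+\Delta/2)(\mu H_{ik}^2)=\mu|\nabla H_{ik}|^2 .
\]
Integrate against $e^{t\Delta/2}\Psi_j$, and sum over $i,k,\pi$.

(b) For a smooth function $\chi$ on the sphere, let $\mathcal K\chi(w)$ be the mean of $\chi$ at the direction of $w+\sqrt t\,\xi$. The operator $\mathcal K$ commutes with rotations. With $\sigma$ the uniform law,
\[
\int\chi\,L_{ik}f_j\,d\sigma=-\int(L_{ik}\chi)f_j\,d\sigma=-\int(L_{ik}\mathcal K\chi)\,\mu\,dw=\int(\mathcal K\chi)H_{ik}\,\mu\,dw .
\]
By (R1), this says $L_{ik}\log f_j(u)=\E[H_{ik}\mid u,\Pi]$. Multiply by $u_i$ and sum over $i$.

(c) Let $\dot g_j$ be the spherical gradient of the logarithm of \eqref{ACG} for machine $j$. Then $g_j=\E[\dot g_j\mid u,\Pi]$. By (R1), $\E g_j^\top D_\ell^2g_{j'}=\E\dot g_j^\top D_\ell^2\dot g_{j'}$. Given $u$ alone, the three factors are independent and $\dot g_j$ has mean zero. The same argument works with $I$ in place of $D_\ell^2$.
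\end{proof}

The next lemma shows that the other machines cannot concentrate their scores in the directions that $D_\ell$ amplifies most. This is why the average $\alpha_\ell$ of the spectrum of $D_\ell^2$ appears, and not its maximum.

\begin{lemma}\label{incoming}
For any cut, any $j\ne\ell$ and $0<\tau\le t_0$,
\[
p^{-1}\E|D_\ell g_j|^2\le(\alpha_\ell+\tau)F_j(\tau)+C\bar B\tau^{-2}.
\]
\end{lemma}

\begin{proof}
Fix $t\in(0,\tau]$. Write $w=w_j(t)$, $\mu=\mu_{j,t}$, $H=H_{j,t}$, $y=H^\top u$ and $M=D_\ell^2-\alpha_\ell I$. By Lemma \ref{basic}(b), (R1) and Jensen's inequality,
\begin{equation}\label{jensen}
\E|D_\ell g_j|^2\le\E|D_\ell y|^2\le\alpha_\ell\,pF_j(t)+\E\,y^\top My .
\end{equation}

Condition on $w$, $u$ and all inputs other than $X_j$. The sets $A_j$ of the transcripts compatible with these inputs partition the input space of machine $j$. The corresponding functions $\mu$ therefore add up to the marginal density $\mu^{\rm all}$ of $w$, which is rotation invariant. Given $w$, the input $X_j$ is independent of $u$ and of the other inputs. So each compatible transcript has conditional probability $\mu(w)/\mu^{\rm all}(w)$. It follows that
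\[
\frac{L_{ik}L_{i'k'}\mu}{\mu}=H_{ik}H_{i'k'}+L_{ik}H_{i'k'}
\]
has conditional mean $L_{ik}L_{i'k'}\mu^{\rm all}/\mu^{\rm all}=0$. Multiply by $u_iu_{i'}M_{kk'}$ and sum to get
\[
\E\,y^\top My=-\E\sum_{k,k'}M_{kk'}\Xi_{kk'},\qquad
\Xi_{kk'}=\sum_{i'}u_{i'}\big\{(u^\top w)\partial_k-w_k\,u^\top\nabla\big\}H_{i'k'} .
\]
The matrix $\Xi$ is a function of $(u,w,\Pi)$, and $\|\Xi\|_F\le2|w|\,\|\nabla H\|_F$. By (R1) we may replace $M$ on the right by $\E[M\mid u,\Pi]$. The Cauchy--Schwarz inequality, \eqref{Mbar} and Lemma \ref{basic}(a) now give
\[
|\E\,y^\top My|\le Cp\{\bar BF_j'(t)\}^{1/2}.
\]
Insert this in \eqref{jensen} and average over $t\in(0,\tau]$. The result is
\[
p^{-1}\E|D_\ell g_j|^2\le\alpha_\ell F_j(\tau)+C\{\bar BF_j(\tau)/\tau\}^{1/2},
\]
and the last term is at most $\tau F_j(\tau)+C\bar B\tau^{-2}$.
\end{proof}

\begin{lemma}\label{outgoing}
For large $p$, any cut, any $\ell$ and $p^{-1/3}\le\tau\le t_0/3$,
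\[
F_\ell(\tau)\le(1+C\tau)\,\alpha_\ell\sum_{j\ne\ell}F_j(\tau)+C\bar B\tau^{-3}.
\]
\end{lemma}

\begin{proof}
Fix $t\in[\tau,2\tau]$. Write $w=w_\ell(t)$, $\mu=\mu_{\ell,t}$, $H=H_{\ell,t}$ and $g=\sum_{j\ne\ell}g_j$. The vector field $\psi(w)=H(w)^\top w$ satisfies
\[
w^\top\psi=0,\qquad \psi^\top\nabla\log\mu=\|H\|_F^2/2,\qquad |\psi|^2=|w|^2\|H\|_F^2/2 .
\]
Condition on $\Pi$, $X_\ell$ and the increment $\xi'=w_\ell(0)-w$. By (R2), the density of $w$ is proportional to the $\mathcal N(0,C_\ell-tI)$ density times $\Psi_\ell(w+\xi')$. Integration by parts against $D_\ell\psi$ gives
\[
\E\,w^\top(C_\ell-tI)^{-1}D_\ell\psi=\E\operatorname{div}(D_\ell\psi)+\E\frac{g^\top D_\ell\psi}{|w_\ell(0)|}.
\]
We have $D_\ell=(C_\ell-tI)-(1-t)I$ and $\E[(C_\ell-tI)^{-1}w\mid w,\Pi]=-\nabla\log\mu$. So the left side equals $(1-t)pF_\ell(t)$.

For the divergence, note that $\partial_k\psi_{k'}=H_{kk'}+\sum_iw_i\partial_kH_{ik'}$. The first term contributes nothing, since $D_\ell$ is symmetric and $H$ is antisymmetric. The second is a function of $(w,\Pi)$ with Frobenius norm at most $|w|\,\|\nabla H\|_F$. Replace $D_\ell$ by $\E[D_\ell\mid w,\Pi]$ and use \eqref{Mbar}. This gives
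\[
|\E\operatorname{div}(D_\ell\psi)|\le Cp\{\bar BF_\ell'(t)\}^{1/2}.
\]

For the last term, use $|w_\ell(0)|\ge|w|-|w^\top\xi'|/|w|$ and the reference law. They show that $|w|/|w_\ell(0)|\le1+p^{-1/3}$ outside an event of probability at most $C\exp(-p^{1/3}/C)$. This ratio has a bounded fourth moment and $|g|\le Cp$, so the exceptional event is negligible. Put
\[
V=1+(1+\tau)^2\,\E|D_\ell g|^2/p .
\]
By the Cauchy--Schwarz inequality, the last term is at most $p\{F_\ell(t)V\}^{1/2}$. Altogether,
\begin{equation}\label{riccati}
(1-2\tau)F_\ell(t)\le\{F_\ell(t)V\}^{1/2}+C\{\bar BF_\ell'(t)\}^{1/2},\qquad \tau\le t\le2\tau .
\end{equation}

Suppose that $F_\ell(\tau)>V/(1-3\tau)^2$. By monotonicity the same holds throughout $[\tau,2\tau]$, and \eqref{riccati} gives $\tau F_\ell\le C(\bar BF_\ell')^{1/2}$ there. That is, $(-1/F_\ell)'\ge\tau^2/(C\bar B)$. Integrating over $[\tau,2\tau]$ yields $F_\ell(\tau)\le C\bar B\tau^{-3}$. In either case, since $\tau\le1/6$,
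\[
F_\ell(\tau)\le(1+C\tau)V+C\bar B\tau^{-3}.
\]
Finally, $\E|D_\ell g|^2=\sum_{j\ne\ell}\E|D_\ell g_j|^2$ by Lemma \ref{basic}(c). Apply Lemma \ref{incoming}.
\end{proof}

\subsection{Completion of the proof}

For $r\le T+1$, the assignment $s_v=r-d_{v\ell}$ is a cut, by the triangle inequality. Put $\tau_r=(t_0/3)\kappa^{-r/4}$. Since $\kappa^T\le p$, we have $\tau_r\ge p^{-1/3}$ for large $p$. Lemma \ref{outgoing} gives
\[
F_{\ell,r}(\tau_r)\le(1+C\tau_r)\,\alpha_\ell\sum_{j\ne\ell}F_{j,r-d_{j\ell}}(\tau_r)+C\bar B\kappa^{3r/4}.
\]
Let $x_r$ be the maximum of $F_{j,s}(\tau_s)/(h_j\kappa^s)$ over $j\in[m]$ and $1\le s\le r$, with $x_0=0$. For $1\le s<r$ we have $F_{j,s}(\tau_r)\le F_{j,s}(\tau_s)$. Hence \eqref{perron} gives
\[
x_r\le(1+C\kappa^{-r/4})x_{r-1}+C\bar B\kappa^{-r/4}.
\]
The series $\sum_r\kappa^{-r/4}$ converges, so $x_r\le C\bar B$. Therefore $F_{j,T+1}(0)\le C\bar B\kappa^T$ for all $j$.

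Now take the cut $s_v=T+1$. The posterior density of $u$ is proportional to $\prod_jf_j(u)$, and its score is $g=\sum_jg_j$. By Lemma \ref{basic}, $\E|g|^2\le Cp\bar B\kappa^T$. The function $\phi(u)=(\bar u^\top u)^2$ satisfies $\Delta_S\phi=2-2p\phi$ and $|\nabla_S\phi|\le2\sqrt\phi$. Integration by parts under the posterior gives
\[
p\,\E\phi-1=\tfrac12\E\,g^\top\nabla_S\phi\le(\E\phi\;\E|g|^2)^{1/2}\le\frac p2\,\E\phi+\frac{\E|g|^2}{2p}.
\]
This proves \eqref{goal}, and Theorem \ref{t1}. \qed

\section{Analysis of the linear recursion}

We treat two choices of $D_\ell$ together. The first is \eqref{CD}. The second, used for streaming, is
\begin{equation}\label{linear}
D_\ell=\theta(W_\ell-c_\ell^{-1}I).
\end{equation}
For \eqref{linear}, we replace $\alpha_\ell$ by $\rho_\ell$ throughout this section. We then define $\kappa$ by the existence of a positive solution of \eqref{perron}, and assume $\kappa>1$. A bound with a factor $p^{\pm o(1)}$ means that, for each $\epsilon>0$, the bound with $p^{\pm\epsilon}$ holds with probability tending to one.

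Condition on $u$. Let $X_\ell^0$ be the projection of $X_\ell$ onto $u^\perp$, which is a standard Gaussian matrix on that space. It is independent of $y_\ell=X_\ell^\top u\sim\mathcal N(0,(1+\theta)I)$. Let $W_\ell^0,C_\ell^0,D_\ell^0$ be built from $X_\ell^0$ on $u^\perp$ and extended by zero on $u$. With probability tending to one,
\begin{equation}\label{decomp}
D_\ell=D_\ell^0+\hat\alpha_\ell uu^\top+uv_\ell^\top+v_\ell u^\top+\omega_\ell v_\ell v_\ell^\top,\qquad v_\ell\perp u,\qquad \hat\alpha_\ell\ip\alpha_\ell .
\end{equation}
For \eqref{linear} this is immediate, with $v_\ell=\theta X_\ell^0y_\ell/p$ and $\omega_\ell=0$. For \eqref{CD}, block inversion gives $v_\ell=(1+\hat\alpha_\ell)\beta C_\ell^0X_\ell^0y_\ell/p$ and
\[
\omega_\ell=\frac1{1+\hat\alpha_\ell}=a_\ell-\frac{\beta|y_\ell|^2}p-\frac{\beta^2}{p^2}\,y_\ell^\top X_\ell^{0\top}C_\ell^0X_\ell^0y_\ell\ip1-\rho_\ell ,
\]
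where the limit uses \eqref{MP}.

We use strong asymptotic freeness in the following form. For each fixed noncommutative polynomial in $W_1^0,\dots,W_m^0$ on $u^\perp$, the normalized trace and the operator norm converge in probability to those of the same polynomial in free Marchenko--Pastur variables. This follows from the theorem for GOE matrices (Schultz, 2005), in its version with deterministic matrices (Fan, Sun and Wang, 2021). To apply it, realize the $X_\ell^0$ as off-diagonal blocks of one GOE matrix, cut out by coordinate projections. Polynomial approximation extends the statement to the $D_\ell^0$. Their limits $e_1,\dots,e_m$ are free and centered, with variances $\alpha_\ell$.

Let $P_\ell(r)$ be the solution of \eqref{iter} with $I$ in place of $Z$, so that $Y_\ell(r)=P_\ell(r)Z$. Define $P_\ell^0(r)$ in the same way from the $D_\ell^0$.

\begin{lemma}\label{growth}
With probability tending to one, $P_1(r)-P_1^0(r)$ has rank at most $2mr$ for all $r$. If $R\to\infty$ and $R=O(\log p)$, then
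\[
\max_{r\le R}\|P_1^0(r)\|\le p^{o(1)}\kappa^{R/2},\quad
\max_{r\le R}\|P_1(r)\|\le p^{o(1)}\kappa^{R},\quad
\max_{r\le R}|u^\top P_1(r)u|\ge p^{-o(1)}\kappa^R .
\]
\end{lemma}

\begin{proof}
The difference $P-P^0$ solves the homogeneous recursion for the $D_\ell^0$ with one added source term for each machine and round. By \eqref{decomp}, each source has rank at most two. This proves the rank bound.

\emph{Step 1: the noise.} A \emph{word} is a sequence $\mathbf i=(\ell_1,\dots,\ell_k)$ in which consecutive letters differ. Its delay is $\sum_{i<k}d_{\ell_i\ell_{i+1}}$. Put $e_{\mathbf i}=e_{\ell_k}\cdots e_{\ell_1}$ and $\alpha_{\mathbf i}=\prod_i\alpha_{\ell_i}$. For any set of words of length $k$,
\begin{equation}\label{haagerup}
\Big\|\sum e_{\mathbf i}\Big\|\le C(2k+1)\Big(\sum\alpha_{\mathbf i}\Big)^{1/2}.
\end{equation}
This is Haagerup's inequality for free products (see Ricard and Xu, 2006), and we recall the argument. On the free product Hilbert space, let $Q_\ell$ project onto the tensors beginning with letter $\ell$. As $e_\ell$ is centered, it is the sum of
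\[
e_\ell^+=Q_\ell e_\ell(1-Q_\ell),\qquad e_\ell^\circ=Q_\ell e_\ell Q_\ell,\qquad e_\ell^-=(e_\ell^+)^* .
\]
Since $Q_\ell Q_j=0$ for $j\ne\ell$, only $2k+1$ patterns survive in $e_{\mathbf i}$. They consist of some factors $e^+$, then at most one $e^\circ$, then factors $e^-$. Over words of a given length, the products of factors $e^+$ divided by $\sqrt{\alpha_{\mathbf i}}$ are partial isometries with orthogonal ranges. So, for each pattern and each choice of the letter carrying $e^\circ$, the sum is bounded by a constant times the Frobenius norm of its coefficient matrix. This gives \eqref{haagerup}.

By \eqref{perron} and induction, the sum of $\alpha_{\mathbf i}$ over words of delay $r$ that end in $\ell$ is at most $Ch_\ell\kappa^r$. Let $\mathcal T$ be the one-step matrix of the recursion $x_\ell(r)=D_\ell^0\sum_{j\ne\ell}x_j(r-d_{j\ell})$, acting on its last $\max d_{j\ell}$ values. For large fixed $L$, each block of $\mathcal T^L$ is a sum over distinct words of length and delay at most $L$. By \eqref{haagerup} and strong asymptotic freeness, $\|\mathcal T^L\|\le CL^2\kappa^{L/2}$ with probability tending to one, with $C$ independent of $L$. Choose $L$ large and use submultiplicativity. For each $\epsilon>0$ we obtain, with probability tending to one,
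\begin{equation}\label{nullpower}
\|\mathcal T^r\|\le C_\epsilon(\sqrt\kappa+\epsilon)^r\quad\text{for all }r .
\end{equation}
This proves the first bound.

\emph{Step 2: a finite-dimensional reduction.} Let $J(\zeta)$ be the $m\times m$ matrix with $J_{\ell j}=\zeta^{d_{j\ell}}$ for $j\ne\ell$ and zero diagonal. It also acts blockwise on $(\mathbb C^p)^m$. Put $\mathbf D=\bigoplus D_\ell$ and $\mathbf D^0=\bigoplus D_\ell^0$. Stacking the $P_\ell(r)$ in a column, we have for small $|\zeta|$
\begin{equation}\label{gf}
\sum_{r\ge1}P(r)\zeta^r=\frac\zeta{1-\zeta}\,(I-\mathbf DJ)^{-1}\mathbf D\,(\mathbf 1\otimes I).
\end{equation}
By \eqref{nullpower}, $G(\zeta)=(I-\mathbf D^0J)^{-1}$ is analytic and bounded on any fixed disc of radius less than $\kappa^{-1/2}$, with probability tending to one.

Write \eqref{decomp} as $\mathbf D=\mathbf D^0+U\Omega U^\top$, where
\[
U=\Big[I_m\otimes u,\ \bigoplus_\ell v_\ell\Big],\qquad
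\Omega=\begin{pmatrix}\diag(\hat\alpha_\ell)&I\\ I&\diag(\omega_\ell)\end{pmatrix}.
\]
With $\Gamma=U^\top JGU$, the Woodbury formula gives
\begin{equation}\label{woodbury}
(I-\mathbf DJ)^{-1}=G+GU(I-\Omega\Gamma)^{-1}\Omega U^\top JG .
\end{equation}
Since $D_\ell^0u=0$ and $v_\ell\perp u$, we have $\Gamma=\diag(J,\Gamma_2)$.

Each Taylor coefficient of $(\Gamma_2)_{\ell j}$ is a finite sum of terms $v_\ell^\top D^0_{\ell_k}\cdots D^0_{\ell_1}v_j$, where $k\ge0$ and $(j,\ell_1,\dots,\ell_k,\ell)$ is a word. Condition on the matrices $X^0$. Up to convergent scalar factors, $v_1,\dots,v_m$ are independent centered Gaussian vectors. The covariance of the $\ell$th is $\varphi_\ell(W_\ell^0)/p$, with $\varphi_\ell$ continuous. So the term tends to zero if $j\ne\ell$. If $j=\ell$, then $k\ge1$, and up to a convergent factor the term is
\[
p^{-1}\tr\{D^0_{\ell_k}\cdots D^0_{\ell_1}\varphi_\ell(W^0_\ell)\}+o_p(1).
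\]
This tends to zero by freeness. With the bound on $G$, it follows that $\Gamma_2\ip0$ uniformly on every disc of radius less than $\kappa^{-1/2}$.

Put $\boldsymbol\alpha=\diag(\alpha_\ell)$. Uniformly on such discs,
\begin{equation}\label{limit}
I-\Omega\Gamma\ip\begin{pmatrix}I-\boldsymbol\alpha J&0\\-J&I\end{pmatrix}.
\end{equation}

\emph{Step 3: the signal.} For $\zeta>0$, the Perron eigenvalue of $\boldsymbol\alpha J(\zeta)$ is simple and has positive derivative. By \eqref{perron}, it equals one at $\zeta=1/\kappa$. Hence $\det(I-\boldsymbol\alpha J)$ has no zero in $|\zeta|<1/\kappa$, and has a simple zero at $1/\kappa$. By \eqref{woodbury} and \eqref{limit}, the function \eqref{gf} is analytic and bounded on $|\zeta|\le1/(\kappa+\epsilon)$ with probability tending to one. Cauchy's estimate gives the second bound.

Let $s(\zeta)=\sum_ru^\top P_1(r)u\,\zeta^r$. By \eqref{gf} and \eqref{woodbury}, it is the first coordinate of
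\[
\frac{\zeta}{1-\zeta}\,(I-\Omega\Gamma)^{-1}\Omega\binom{\mathbf 1}{0}.
\]
Away from the zeros of $\det(I-\boldsymbol\alpha J)$, its limit is the first coordinate of $\frac\zeta{1-\zeta}(I-\boldsymbol\alpha J)^{-1}\boldsymbol\alpha\mathbf 1$. This limit has a pole at $1/\kappa$, because the left and right Perron vectors are positive.

Choose $\varrho\in(1/\kappa,\kappa^{-1/2})$ so that $\det(I-\boldsymbol\alpha J)$ has no zero on $|\zeta|=\varrho$. By Hurwitz's theorem, with probability tending to one, $\det(I-\Omega\Gamma)$ has a fixed number of zeros $\zeta_1,\dots,\zeta_q$ in $|\zeta|<\varrho$, counted with multiplicity. They converge to the zeros of the limit, and we label them so that $\zeta_1\ip1/\kappa$.

Let $\Phi(\zeta)=\prod_{i\ge2}(\zeta-\zeta_i)$. Then $(\zeta-\zeta_1)\Phi s$ is analytic on the disc. By the maximum principle it converges uniformly, and its limit is nonzero at $1/\kappa$. By the residue theorem, the $R$th Taylor coefficient of $\Phi s$ has modulus at least $C^{-1}|\zeta_1|^{-R}-C\varrho^{-R}$, which is at least $p^{-o(1)}\kappa^R$. This coefficient is a combination, with bounded weights, of the $q$ numbers $u^\top P_1(r)u$ with $R-q<r\le R$. The third bound follows.
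\end{proof}

\section{Proof of Theorem \ref{t2}}

\begin{lemma}\label{post}
Suppose that Assumption \ref{a1} holds and $\rho>1$. Every unit vector $v$ computed from the data and the seed satisfies
\[
v^\top u=(v^\top\up)(\up^\top u)+O_p(p^{-1/2}).
\]
\end{lemma}

\begin{proof}
Use coordinates in an eigenbasis of $S$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. The posterior density of $u$ is proportional to $\exp(\frac{\beta N}2\sum_i\lambda_iu_i^2)$. Write $\langle\cdot\rangle$ for the posterior mean. Integrating $(u_1\partial_i-u_i\partial_1)(u_1u_i)$ by parts gives
\[
\beta N(\lambda_1-\lambda_i)\langle u_1^2u_i^2\rangle=\langle u_1^2-u_i^2\rangle\le1,\qquad i\ge2.
\]
The posterior is invariant under sign changes of the coordinates. Hence
\[
\Big\langle u_1^2\Big(\sum_{i\ge2}v_iu_i\Big)^2\Big\rangle\le\frac1{\beta N(\lambda_1-\lambda_2)} .
\]
Both $\lambda_1-\lambda_2$ and $u_1^2$ have positive limits, which proves the lemma.
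\end{proof}

\emph{Part (i).} If $T\le(1-\varepsilon)T_*$, then $\kappa^T(B+p)/p^2\le p^{-\varepsilon(1-\nu)+o(1)}$. Theorem \ref{t1} gives $\hat u^\top u\ip0$. Lemma \ref{post} and \eqref{pooled} then give $\hat u^\top\up\ip0$.

\emph{Part (ii).} Each power step takes a bounded number of rounds. So the algorithm takes $R+O(\eta\log p)$ rounds, which is at most $(1+\varepsilon)T_*$ for small $\eta$.

With probability tending to one, each of the two iterations consists of $O(\log p)$ linear steps of bounded norm. The iterates, and the amplification of any error, are then bounded by a power of $p$. Rounding to $O(\log p)$ bits therefore changes $Y$, and the result of the unnormalized power iteration from a given $\tilde u$, by at most $1/p$. Numbers outside the allotted range are clipped. The total cost is $O(pK\log^2p)$ bits, which is at most $B$ for large $p$.

Put $\Lambda=\sqrt K\kappa^R$, and note that $K\kappa^R=p^{1+\eta+o(1)}$. Write the rounded matrix as $Y=Y'+Y''$, where $Y'$ has blocks $\{P_1(r)-P_1^0(r)\}Z$. The matrix $Z$ is independent of the data, and $\|Z\|=O_p(\sqrt p)$. Lemma \ref{growth} gives
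\[
\operatorname{rank}Y'\le2mR^2,\quad \|Y'\|\le p^{o(1)}\Lambda,\quad \|Y''\|\le p^{-\eta/2+o(1)}\Lambda,\quad |Y^\top u|\ge p^{-o(1)}\Lambda .
\]
For the second bound, the conditional mean of $\|Y'\|_F^2$ is $K\sum_r\|P_1(r)-P_1^0(r)\|_F^2$, and these matrices have rank $O(\log p)$. For the fourth, $|Z^\top P_1(r)^\top u|^2$ is $|P_1(r)^\top u|^2$ times a $\chi^2_K$ variable, given $u$ and the data.

All singular values of $Y$ after the first $2mR^2$ are at most $\|Y''\|$. If $u_{\mathcal V}$ is the projection of $u$ onto $\mathcal V$, then
\[
|Y^\top u|^2\le\|Y\|^2|u_{\mathcal V}|^2+\|Y''\|^2 .
\]
Hence $|u_{\mathcal V}|\ge p^{-o(1)}$. As $\dim\mathcal V=O(\log^2p)$, also $|\tilde u^\top u|\ge p^{-o(1)}$. Lemma \ref{post} gives $|\tilde u^\top\up|\ge p^{-o(1)}$. The power steps multiply the tangent of the angle to $\up$ by at most $(\lambda_2/\lambda_1)^{\eta\log p}$. With probability tending to one, this is at most a fixed negative power of $p$. Since the limit of $\lambda_1$ exceeds one, the rounding error is negligible. Therefore $|\hat u^\top\up|\ip1$. \qed

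\section{Proof of Theorem \ref{t3}}

Fix a large integer $m$, and split the stream into $m$ consecutive blocks of size $N/m+O(1)$. Regard the blocks as machines on the directed cycle $1\to2\to\dots\to m\to1$. Then $\rho_\ell=\rho/m<1$. Let $\kappa_m$ and $\kappa_m'$ be the growth factors for \eqref{CD} and \eqref{linear}. They solve
\[
\frac\rho m\sum_{i=0}^{m-1}\kappa_m^{-i}=1,\qquad \frac\rho m\sum_{i=1}^{m-1}(\kappa_m')^{-i}=1 .
\]
In the variable $x=m\log\kappa$, both left sides are Riemann sums for the strictly decreasing function $\rho\int_0^1e^{-xs}ds$. This function equals one at $x=\gamma$. Hence $m\log\kappa_m\to\gamma$ and $m\log\kappa_m'\to\gamma$ as $m\to\infty$.

\emph{Part (i).} Passing the state around the cycle turns an algorithm with $T$ passes into a protocol with $mT$ rounds and $mTB$ bits. By Theorem \ref{t1},
\[
(\hat u^\top u)^2=O_p\big(\kappa_m^{mT}(mTB+p)/p^2\big).
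\]
Choose $m$ with $(1-\varepsilon)m\log\kappa_m<\gamma$. The right side then tends to zero.

\emph{Part (ii).} Run Algorithm 1 on the cycle, with \eqref{linear} and $\kappa_m'$. The proof of Theorem \ref{t2}(ii) applies without change, since Lemma \ref{growth} covers this choice.

The product of \eqref{linear} with a stored matrix can be accumulated one observation at a time while block $\ell$ is read. Number the readings of blocks $r=1,2,\dots$, so that block $\ell$ is read when $r\equiv\ell$ modulo $m$. At reading $r$, compute $Y_\ell(s)$ for $r-m<s\le r$. The required matrices $Y_j(s-d_{j\ell})$ are zero or already stored, because block $j$ was last read at time $r-d_{j\ell}$.

Amplification thus takes at most $R/m+2$ passes, and each power step takes one pass. There are only polynomially many roundings, so $O(\log p)$ bits per number still suffice. Storing all iterates takes $O(pK\log^2p)$ bits, which is at most $B$ for large $p$. The number of passes is
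\[
\Big(\frac{1-\nu+\eta}{m\log\kappa_m'}+\eta\Big)\log p+O(1).
\]
Taking $m$ large and $\eta$ small completes the proof. \qed

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}\small
\item Bai, Z. D. and Silverstein, J. W. (2004). CLT for linear spectral statistics of large-dimensional sample covariance matrices. \emph{Ann. Probab.} 32.
\item Baik, J., Ben Arous, G. and P\'ech\'e, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Ann. Probab.} 33.
\item Baik, J. and Silverstein, J. W. (2006). Eigenvalues of large sample covariance matrices of spiked population models. \emph{J. Multivariate Anal.} 97.
\item Barnes, L. P., Han, Y. and \"Ozg\"ur, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. \emph{J. Mach. Learn. Res.} 21.
\item Benaych-Georges, F. and Nadakuditi, R. R. (2011). The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. \emph{Adv. Math.} 227.
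\item Boutsidis, C., Woodruff, D. P. and Zhong, P. (2016). Optimal principal component analysis in distributed and streaming models. \emph{STOC}. arXiv:1504.06729.
\item Braverman, M., Garg, A., Ma, T., Nguyen, H. L. and Woodruff, D. P. (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. \emph{STOC}. arXiv:1506.07216.
\item Celentano, M., Montanari, A. and Wu, Y. (2020). The estimation error of general first order methods. \emph{COLT}.
\item Chen, X., Lee, J. D., Li, H. and Yang, Y. (2022). Distributed estimation for principal component analysis: an enlarged eigenspace analysis. \emph{J. Amer. Statist. Assoc.} 117.
\item Dudeja, R. and Hsu, D. (2024). Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. \emph{Ann. Statist.} 52. arXiv:2204.07526.
\item Eldan, R. (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probab. Theory Related Fields} 176.
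\item Fan, J., Wang, D., Wang, K. and Zhu, Z. (2019). Distributed estimation of principal eigenspaces. \emph{Ann. Statist.} 47.
\item Fan, Z., Sun, Y. and Wang, Z. (2021). Principal components in linear mixed models with general bulk. \emph{Ann. Statist.} 49.
\item Garber, D., Shamir, O. and Srebro, N. (2017). Communication-efficient algorithms for distributed stochastic principal component analysis. \emph{ICML}. arXiv:1702.08169.
\item Kent, J. T., Ganeiber, A. M. and Mardia, K. V. (2018). A new unified approach for the simulation of a wide class of directional distributions. \emph{J. Comput. Graph. Statist.} 27.
\item Krzakala, F., Moore, C., Mossel, E., Neeman, J., Sly, A., Zdeborov\'a, L. and Zhang, P. (2013). Spectral redemption in clustering sparse networks. \emph{Proc. Natl. Acad. Sci.} 110.
\item Li, W., Li, Z., Wang, S., Yin, Y. and Zhu, J. (2025). Debiased distributed PCA under high dimensional spiked model. arXiv:2505.22015.
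\item Minka, T. P. (2001). Expectation propagation for approximate Bayesian inference. \emph{UAI}.
\item Onatski, A., Moreira, M. J. and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. \emph{Ann. Statist.} 41.
\item Paul, D. (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. \emph{Statist. Sinica} 17.
\item Ricard, \'E. and Xu, Q. (2006). Khintchine type inequalities for reduced free products and applications. \emph{J. Reine Angew. Math.} 599.
\item Schultz, H. (2005). Non-commutative polynomials of independent Gaussian random matrices. The real and symplectic cases. \emph{Probab. Theory Related Fields} 131.
\item Simchowitz, M., El Alaoui, A. and Recht, B. (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. \emph{STOC}.
\end{list}
\end{document}
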